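# Monotone Densities for Rank-Based Privacy Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based audits of differential privacy rest on a tail bound for the number of canaries that an attacker ranks highly. The argument of Rossi, Marek, Boenisch and Dziedzic (2026) for this bound uses a decomposition of approximately private distributions, auxiliary failure indicators, a stochastic-dominance induction, and linear programming duality. We give a short, self-contained proof that uses none of these. It makes the density of the attacker's successes **monotone**, after which the tail bound follows by comparing two means. The proof covers pure and approximate privacy together, allows arbitrary candidate sets and rank thresholds, and improves the constants.

One correction to the statement is necessary. The approximate bound is printed conditionally on a single output, and in that form it is false. We prove the unconditional bound, which is what an audit needs, together with a valid conditional version.

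## 1 Introduction

A privacy audit tests a claim of differential privacy (DP) by attacking the mechanism. In the audit of Rossi et al. (2026), each of $m$ training records is hidden in its own set of candidates. The attacker ranks each set and scores a *hit* when the true record lands near the top. Their main theorem bounds the tail of the number of hits by the tail $\beta$ of a sum of independent coins, plus an error $\alpha\delta\sum_i|V_i|$. Here the $V_i$ are the candidate sets, and the factor $\alpha\le1$ is small far out in the tail.

The difficulty lies in the factor $\alpha$. The existing argument exposes the records one at a time and counts the steps at which pure DP fails. A union bound over these steps loses $\alpha$. To recover it, the argument optimizes over the distribution of the failure count as though that count were independent of the other hits. This step is unjustified, and it leads to a false inequality (Appendix B).

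Our proof does not count failures. **The main observation is that the density of the hit vector, relative to independent coins, may be assumed increasing.** For an increasing density, any excess in the tail forces a proportionate excess in the mean. DP bounds the mean directly.

The contributions are as follows:

1. We prove the auditing bound from three elementary lemmas, importing no outside result.
2. We replace $\sum_i|V_i|$ by a quantity below $2m$, so the error no longer carries a factor of the number of candidates.
3. We correct the conditioning on the output and show that the correction is needed.

## 2 Background

**Differential Privacy (DP).** Let $\varepsilon,\delta\ge0$. A mechanism $M$ is $(\varepsilon,\delta)$-DP under replacement if
$$\mathbb P[M(s)\in A]\le e^\varepsilon\,\mathbb P[M(s')\in A]+\delta$$
for every set $A$ of outputs and all inputs $s,s'$ that differ in one coordinate.

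**One-Run Audits.** Steinke et al. (2023) introduced tail bounds of this kind for binary guesses, and Rossi et al. (2026) adapt their argument to rankings. Swanberg et al. (2025) apply the same technique to general priors. Their pure-DP theorem already contains the success probability $p_i^*$ used below.

Mahloujifar et al. (2025) start instead from an inequality for one canary given the outcomes on the others. For top-1 guesses and candidate sets of equal size, they derive a recursion that is evaluated numerically. Our Lemma 1 is a top-$r$ counterpart of their starting point.

**Monotonization.** Making a function monotone one coordinate at a time is familiar from property testing. Goldreich et al. (2000) do it by sorting. Ferreira Pinto Jr. (2024) uses the equilibrium of a directed heat flow, and our pooling step is a two-point analogue of that operator. Its analysis uses the observation of Crandall and Tartar (1980) that a map preserving order and mass is an $L^1$ contraction.

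**Coins Conditioned on Their Sum.** Lemma 3 is a consequence of the monotonicity theorem of Efron (1965). We prove it directly, by the standard device of conditioning on the sum of two independent copies.

## 3 Hit Vectors

### 3.1 The Ranking Game

Let $V_1,\dots,V_m$ be finite sets of sizes $c_i=|V_i|$, and fix integer thresholds $1\le r_i\le c_i$. The input $S$ is uniform on $V_1\times\dots\times V_m$. The output $T=M(S)$ consists of a ranking $T_i$ of each $V_i$. The *hit vector* $X\in\{0,1\}^m$ is given by
$$X_i=\mathbf 1[\operatorname{rank}(T_i,S_i)\le r_i].$$
We write $|x|=\sum_ix_i$, and $x_{-i}$ for $x$ with coordinate $i$ removed.

### 3.2 Formalizing Leakage

Let $B$ have independent coordinates $B_i\sim\mathrm{Bernoulli}(p_i)$ with $0<p_i<1$. The *density* of a random vector $Y\in\{0,1\}^m$ is $h(x)=\mathbb P[Y=x]/\mathbb P[B=x]$.

Let $\partial_ih(x_{-i})$ be the value of $h$ at $x_i=1$ minus its value at $x_i=0$. We call $h$ *increasing* if $\partial_ih\ge0$ for all $i$. With $z_+=\max(z,0)$, the *leakage* of $h$ in coordinate $i$ is
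$$\ell_i(h)=p_i(1-p_i)\,\mathbb E\big[(\partial_ih(B_{-i}))_+\big].$$
For every $G\subseteq\{0,1\}^{m-1}$, averaging over $B_i$ gives
$$\mathbb E\big[(Y_i-p_i)\mathbf 1[Y_{-i}\in G]\big]=p_i(1-p_i)\,\mathbb E\big[\partial_ih(B_{-i})\,\mathbf 1[B_{-i}\in G]\big].\tag{1}$$
Thus $\ell_i(h)$ is the maximum of the left side over $G$. If $h$ is increasing, then $\ell_i(h)=\mathbb E[Y_i]-p_i$.

## 4 DP Auditing with Monotone Densities

**Theorem 1.** *Let $M$ be $(\varepsilon,\delta)$-DP under replacement. Let $B$ have independent coordinates $B_i\sim\mathrm{Bernoulli}(p_i)$, where*
$$p_i^*:=\frac{r_ie^\varepsilon}{r_ie^\varepsilon+c_i-r_i}\le p_i\le1.$$
*For $v\in\mathbb R$, put*
$$\beta=\mathbb P[|B|\ge v],\qquad \alpha=\max_{j\in\{1,\dots,m\}}\frac1j\,\mathbb P[|B|\ge v-j].$$
*Then, for every set $A$ of outputs with $\mathbb P[T\in A]>0$,*
$$\mathbb P\big[|X|\ge v\mid T\in A\big]\le\beta+\frac{2\alpha\delta}{\mathbb P[T\in A]}\sum_{i=1}^m\Big(1-\frac1{c_i}\Big).$$

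The whole proof is in Appendix A.

**Recovering the Bounds of Rossi et al.** They take $p_i=r_ie^\varepsilon/(c_i-1+e^\varepsilon)$ and assume that it is at most $1$. This choice is allowed, because the denominator of $p_i^*$ exceeds theirs by $(r_i-1)(e^\varepsilon-1)\ge0$.

- Taking $\delta=0$ and $A=\{t\}$ gives their Theorem 1: $\mathbb P[|X|\ge v\mid T=t]\le\beta$.
- Taking $A$ to be all outputs, and using $2(1-1/c)\le c/2$, gives the bound of their Theorem 2 with half the error term:
$$\mathbb P[|X|\ge v]\le\beta+\tfrac12\,\alpha\delta\sum_{i=1}^m|V_i|.$$

Their Theorem 2 is printed with the left side conditioned on $T=t$. Appendix B refutes that version and shows that a factor of order $1/\mathbb P[T=t]$ is unavoidable. The validity of the audit is unaffected, since the level of a test is an unconditional probability.

**An Example: Reweighted Randomized Response.** Suppose that every $c_i=c\ge2$, every $r_i=1$, and every $p_i=p=e^\varepsilon/(c-1+e^\varepsilon)$. For $v\in\{1,\dots,m\}$, inequality (3) of the proof reads
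$$\mathbb P[|X|\ge v]\le\beta+\frac{m(1-p)\delta}{\Gamma},\qquad \Gamma=\mathbb E\big[|B|\;\big|\;|B|\ge v\big]-\mathbb E\big[|B|\;\big|\;|B|<v\big].\tag{2}$$
Whenever the right side is at most $1$, a reweighted randomized response attains it (Appendix C). In this case the reduction to increasing densities loses nothing.

## 5 Discussion and Conclusions

The proof uses privacy once, to bound the leakage of each coordinate. The rest concerns densities on the Boolean cube. Pooling makes a density increasing without adding leakage, and the tail of an increasing density is controlled by its mean. This also explains the factor $\alpha$: the number $2\alpha$ bounds the reciprocal of the gap between the mean scores above and below the threshold. Like the theorem of Rossi et al., our result concerns rank thresholds fixed in advance. We do not treat auditors who abstain depending on the output.

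## A Theory and Proofs

We prove three lemmas and then combine them. The first bounds the leakage. Put
$$\delta_i=\frac{(c_i-1)\,\delta}{(r_ie^\varepsilon+c_i-r_i)\,\mathbb P[T\in A]}\le\Big(1-\frac1{c_i}\Big)\frac{\delta}{\mathbb P[T\in A]}.$$

**Lemma 1.** *In the setting of Theorem 1, for every $i$ and every $G\subseteq\{0,1\}^{m-1}$,*
$$\mathbb E\big[(X_i-p_i)\mathbf 1[X_{-i}\in G]\;\big|\;T\in A\big]\le\delta_i.$$

*Proof.* Write $c=c_i$ and $r=r_i$. Let $F$ be the event $\{X_{-i}\in G,\ T\in A\}$, and let $L$ be the set of the top $r$ candidates in $T_i$. Both are determined by $(S_{-i},T)$. For distinct $a,b\in V_i$, apply DP for each value of $S_{-i}$ and average. Since $S_i$ is uniform and independent of $S_{-i}$,
$$\mathbb P[F,\ a\in L,\ b\notin L,\ S_i=a]\le e^\varepsilon\,\mathbb P[F,\ a\in L,\ b\notin L,\ S_i=b]+\delta/c.$$
Summing over the $c(c-1)$ ordered pairs gives
$$(c-r)\,\mathbb P[F,\ X_i=1]-re^\varepsilon\,\mathbb P[F,\ X_i=0]\le(c-1)\delta.$$
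The left side equals $(re^\varepsilon+c-r)\,\mathbb E[(X_i-p_i^*)\mathbf 1_F]$. The claim follows because $p_i\ge p_i^*$. $\square$

The next two lemmas use the notation of Section 3.2, with $0<p_i<1$.

**Lemma 2 (Pooling).** *Every density can be turned into an increasing density without raising any $\ell_i$ and without lowering the probability of $\{|x|\ge v\}$.*

*Proof.* Fix $i$ and split the cube into edges in direction $i$. Write the values of the density on an edge as $u=(u_0,u_1)$, with mean $\langle u\rangle=(1-p_i)u_0+p_iu_1$. On every such edge, replace $u$ by
$$Ru=\big(\min(u_0,\langle u\rangle),\ \max(u_1,\langle u\rangle)\big).$$
This leaves an increasing pair alone and flattens a decreasing pair to its mean. The result is a density that is increasing in coordinate $i$ and has the same $\ell_i$. Mass moves only from $x_i=0$ to $x_i=1$, so the probability of $\{|x|\ge v\}$ does not fall.

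Now take $j\ne i$. Let $u$ and $w$ be the values on two edges that differ only in having $x_j=0$ and $x_j=1$, respectively. The map $R$ preserves the entrywise order and the mean. Hence, with maxima and positive parts taken entrywise,
$$\langle(Rw-Ru)_+\rangle\le\langle R\max(u,w)-Ru\rangle=\langle\max(u,w)-u\rangle=\langle(w-u)_+\rangle.$$
Averaging over the remaining coordinates shows that $\ell_j$ does not rise. Also, $u\le w$ implies $Ru\le Rw$, so a density that was increasing in coordinate $j$ stays so. Applying the step for $i=1,\dots,m$ proves the lemma. $\square$

**Lemma 3.** *If $Y$ has an increasing density $h$, then for every nonempty $I\subseteq\{0,\dots,m\}$,*
$$\mathbb E\big[|Y|\,\mathbf 1[|Y|\in I]\big]\ge\mathbb P[|Y|\in I]\cdot\mathbb E\big[|B|\;\big|\;|B|\in I\big].$$

*Proof.* Let $Z,Z'$ be independent, each distributed as $B$ given $|B|\in I$. Condition on the vector $Z+Z'$ and on the numbers $|Z|$ and $|Z'|$. Outside $D=\{i:Z_i+Z_i'=1\}$, the two vectors are now fixed and equal. Inside $D$, each is a uniformly random subset of a prescribed size, because $\mathbb P[B=z]\,\mathbb P[B=z']$ depends only on $z+z'$.

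A uniform subset of the larger size can be generated by adding random elements to a uniform subset of the smaller size. As $h$ is increasing, the conditional mean of $(h(Z)-h(Z'))(|Z|-|Z'|)$ is therefore nonnegative. Averaging and expanding the product gives
$$\mathbb E\big[h(Z)\,|Z|\big]\ge\mathbb E[h(Z)]\cdot\mathbb E|Z|.$$
Multiplying by $\mathbb P[|B|\in I]$ gives the claim. $\square$

**Proof of Theorem 1.** Rounding $v$ up to an integer changes nothing, and the claim is trivial for $v\le0$ or $v>m$. So let $v\in\{1,\dots,m\}$. Assume for now that all $p_i<1$.

By Lemma 1 and (1), the density of $X$ given $T\in A$ has leakages at most $\delta_i$. Lemma 2 then provides a vector $Y$ with an increasing density such that
$$\mathbb E[Y_i]-p_i\le\delta_i\ \text{ for all } i,\qquad y:=\mathbb P[|Y|\ge v]\ge\mathbb P[|X|\ge v\mid T\in A].$$
Let $\mu_-$ and $\mu_+$ be the means of $|B|$ given $|B|<v$ and given $|B|\ge v$, and let $\Gamma=\mu_+-\mu_->0$. Then $\mathbb E|B|=\mu_-+\Gamma\beta$. Applying Lemma 3 to these two ranges and adding gives $\mathbb E|Y|\ge\mu_-+\Gamma y$. Subtracting yields $\Gamma(y-\beta)\le\sum_i\delta_i$, so
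$$\mathbb P[|X|\ge v\mid T\in A]\le\beta+\frac1\Gamma\sum_{i=1}^m\delta_i.\tag{3}$$

It remains to show that $1/\Gamma\le2\alpha$. Let $J,J'$ be independent, each distributed as $v-|B|$ given $|B|<v$. They take values in $\{1,\dots,m\}$, and for $j$ in this range,
$$\mathbb P[J'\le j]=1-\frac{\mathbb P[|B|<v-j]}{1-\beta}\le\mathbb P[|B|\ge v-j]\le\alpha j.$$
By symmetry, and since $v\le\mu_+$,
$$\tfrac12\le\mathbb P[J'\le J]\le\alpha\,\mathbb E[J]=\alpha(v-\mu_-)\le\alpha\Gamma.$$

Finally, suppose that some $p_i=1$. The conclusion of Lemma 1, our only use of privacy, survives replacing every $p_i$ by $(1-\eta)p_i$ and every $\delta_i$ by $\delta_i+\eta$. Apply the argument to these values and let $\eta\downarrow0$, using the continuity of $\alpha$ and $\beta$ in the $p_i$. $\square$

## B Two Counterexamples

Both examples have $\varepsilon=0$, $V_i=\{0,1\}$ and $r_i=1$, so that $p_i=1/2$. We identify a ranking with its top element. Neither example is used in the proof.

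**The Conditional Statement.** Let $m=v=1$ and $0<\delta<1/4$. On input $0$, output $0$. On input $1$, output $1$ with probability $\delta$, and otherwise output $0$. This mechanism is $(0,\delta)$-DP, and $\mathbb P[X_1=1\mid T=1]=1$.

Here $\beta=1/2$ and $\alpha=1$, so Theorem 2 of Rossi et al., as printed, bounds this probability by $1/2+2\delta<1$. The true excess over $\beta$ is $1/2=\delta/(4\,\mathbb P[T=1])$. The dependence on $\mathbb P[T\in A]$ in Theorem 1 is therefore necessary up to a constant.

**The Linear Program.** The proof of Rossi et al. ends with a smaller coefficient than the one in their statement, namely
$$\alpha'=\max_{j\in\{1,\dots,m\}}\frac{\mathbb P[|B|\ge v-j]-\beta}{j}.$$
With $\alpha'$, even the unconditional bound fails. Let $m=3$ and $v=1$, and let $M(s)$ be uniform on the seven vectors other than the complement of $s$. This mechanism is $(0,1/7)$-DP and always scores at least one hit. However,
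$$\beta+\alpha'\delta\sum_i|V_i|=\frac78+\frac18\cdot\frac17\cdot6=\frac{55}{56}<1.$$
So deleting the conditioning corrects their statement but does not repair their argument.

## C Randomized Response Analysis

We show that (2) is attained. For $0\le\theta\le1/\beta$, the function $h(x)=1+\theta(\mathbf 1[|x|\ge v]-\beta)$ is an increasing density. On input $s$, draw $X$ with density $h$. If $X_i=1$, rank $s_i$ first. Otherwise, rank first an independent, uniformly chosen wrong candidate. List the remaining candidates in a fixed order. The case $\theta=0$ is ordinary randomized response.

Consider inputs $s,s'$ that differ only in coordinate $i$, and fix the top guesses in the other coordinates. Let $w$ be their probability under ordinary randomized response, and let $h_0\le h_1$ be the values of $h$ on the edge they determine. Under either input, the output whose $i$-th guess is correct has probability $wph_1$. Each output whose $i$-th guess is wrong has probability $wpe^{-\varepsilon}h_0$.

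The probability under $s$ can therefore exceed $e^\varepsilon$ times the probability under $s'$ only at the guess $s_i$, where the excess is $wp(h_1-h_0)$. Summing shows that the mechanism is $(\varepsilon,\delta)$-DP with $\delta=p\,\mathbb E[\partial_ih(B_{-i})]$, which is the same for every $i$. By (1) and the definition of $h$,
$$m(1-p)\delta=\mathbb E|X|-\mathbb E|B|=\theta\beta(1-\beta)\Gamma,\qquad\mathbb P[|X|\ge v]=\beta+\theta\beta(1-\beta).$$
Thus (2) holds with equality, and as $\theta$ varies its right side takes every value in $[\beta,1]$.
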